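\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,microtype}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[hidelinks]{hyperref}
\setlist[enumerate]{leftmargin=2em,itemsep=2pt,topsep=4pt}
\allowdisplaybreaks[1]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem*{problem}{Problem}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\Kinf}{\mathcal K_\infty}
\newcommand{\KL}{\mathcal{KL}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\D}{D^+}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\title{\vspace{-1.2em}\textbf{An Exact Criterion for Dissipation Rates that Guarantee ISS of Time-Delay Systems}}
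\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle
\vspace{-30pt}
\begin{abstract}
A recent counterexample shows that pointwise dissipation of a Lyapunov--Krasovskii functional does not guarantee input-to-state stability (ISS). We determine which stronger dissipation rates do. Let $W$ be any functional of the history that is Lipschitz on bounded sets, vanishes at zero, and dominates a class-$\mathcal K$ function of the current state norm. Then $W$ guarantees ISS if and only if the infimum of its mean, over periodic signals whose history norm stays above $R$, tends to infinity with $R$. A finite limit is a sharp threshold for the input supply. Below it an ISS estimate holds. Above it, a constant input produces an unbounded solution of some system $\dot x(t)=-x(t)+g(x_t)u(t)$ having a coercive functional that dissipates at rate $W$. When $W$ is a squared seminorm, the criterion reduces to one inequality. Quadratic forms and $L^p$ terms with $p<\infty$ never satisfy it. The maximum over a closed set of delays containing zero satisfies it exactly when that set has positive measure.
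\end{abstract}

\section{Introduction and the problem}
A retarded system is ISS if a Lyapunov--Krasovskii functional (LKF) dissipates at a $\Kinf$ rate in the supremum norm of the history; see~\cite{survey}. It was conjectured in~\cite{CPMC}, and in~\cite[Conjecture~4]{survey}, that the norm of the current state could replace the supremum norm. This is true for integral ISS~\cite{CGP}. It is true for ISS under growth restrictions~\cite{CPMC,CKPW}, or when the same LKF also certifies uniform global stability~\cite{MWCB}.

De Iuliis and Pepe~\cite{DP} recently proposed a counterexample to the conjecture. It has two states, two inputs and quadratic comparison functions. A switching input of amplitude $36$ produces narrow peaks of the state, whose height grows like $\sqrt t$. A further counterexample, which is uniformly globally stable, is reported in~\cite[Remark~2.19]{MWCB}.

The peaks in~\cite{DP} are so brief that the pointwise rate dissipates only a bounded amount on each of them. This raises the question of how much the rate can be strengthened before counterexamples cease to exist. We answer it for every rate that is Lipschitz on bounded sets, vanishes at zero and dominates a pointwise one. The answer involves neither the vector field nor the LKF. The main step is a realization result (Proposition~\ref{prop:real}): a signal whose history norm diverges, and which respects the energy balance with a margin, is uniformly close to a solution of a system satisfying the dissipation inequality at \emph{every} history.

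From~\cite{DP} we take the use of narrow peaks and of an LKF that is a supremum of branches, although no proof below relies on that paper. Our branches look forward in time, like the available storage of Willems~\cite{Willems}. The threshold is defined in the manner of Ma\~n\'e's critical value~\cite{Mane}. Lemma~\ref{lem:small} is Krasovskii's classical argument, and the passage from hitting times to ISS follows the superposition principle of~\cite{MW}. The seminorms in Theorem~\ref{thm:semi} are those of Pepe and Jiang~\cite{PJ}, who also require the LKF to be bounded above in terms of the same seminorm. No such bound is assumed here.

\paragraph{Notation.}
Fix $n\ge1$ and let $\X=C([-1,0];\R^n)$, with $\norm\phi=\max_\theta|\phi(\theta)|$ and $|\cdot|$ the Euclidean norm. A \emph{signal} is a continuous $\R^n$-valued function $x$ on an interval. Its histories are $x_t=x(t+\cdot)\in\X$, and $\norm x_\infty=\sup|x|$. The systems under study are
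\begin{equation}\label{eq:sys}
 \dot x(t)=f(x_t,u(t)),\qquad x_0=\phi\in\X,
\end{equation}
where $f:\X\times\R^m\to\R^n$ is Lipschitz on bounded sets, $f(0,0)=0$, and $u$ is measurable and locally essentially bounded. Maximal solutions exist, are unique, depend continuously on $\phi$, and continue as long as they stay bounded~\cite[Theorem~2]{survey}.

The classes $\mathcal K,\Kinf,\KL$ are the usual ones, and $\mathcal N$ is the class of continuous nondecreasing functions on $\R_{\ge0}$ that are zero at zero. An LKF is a map $V:\X\to\R_{\ge0}$ which is Lipschitz on bounded sets and obeys
\[
 \underline\alpha(|\phi(0)|)\le V(\phi)\le\overline\alpha(\norm\phi)
 \qquad\text{for some }\underline\alpha,\overline\alpha\in\Kinf.
\]
For $w\in\R^n$, continue $\phi$ by $\phi(0)+tw$ for $t\ge0$, and call $\phi_{h,w}$ the resulting history at time $h$. Driver's derivative is
\[
 \D V(\phi,w)=\limsup_{h\downarrow0}\frac{V(\phi_{h,w})-V(\phi)}h.
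\]
ISS means that all solutions are global and that, for some $\beta\in\KL$ and $\mu\in\mathcal N$, they satisfy
\begin{equation}\label{eq:iss}
 |x(t)|\le\beta(\norm\phi,t)+\mu(\norm{u_{[0,t]}}_\infty),\qquad t\ge0.
\end{equation}

A \emph{rate} is a map $W:\X\to\R_{\ge0}$, Lipschitz on bounded sets, such that $W(0)=0$ and $W(\phi)\ge\alpha(|\phi(0)|)$ for some $\alpha\in\mathcal K$. It \emph{guarantees ISS} if every system~\eqref{eq:sys} that admits an LKF $V$ and $\gamma\in\mathcal N$ with
\begin{equation}\label{eq:diss}
 \D V(\phi,f(\phi,u))\le-W(\phi)+\gamma(|u|)
 \qquad\text{for all }\phi\in\X,\ u\in\R^m
\end{equation}
is ISS. The example of~\cite{DP} concerns $n=2$ and $W(\phi)=\frac12|\phi(0)|^2$.

\begin{problem}
Find all rates that guarantee ISS. For the remaining rates, find how large an input must be to produce a counterexample.
\end{problem}

\section{Explicit threshold, dynamics, and main results}
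For a rate $W$ and $R>0$, define
\begin{equation}\label{eq:threshold}
 \boxed{\begin{aligned}
 \Lambda_W(R)&=\inf\Big\{\frac1P\int_0^PW(x_t)\dd t:\ P>0,\ x\text{ a $P$-periodic signal},\ \min_t\norm{x_t}>R\Big\},\\
 \lambda_W&=\lim_{R\to\infty}\Lambda_W(R)\in[0,\infty].
 \end{aligned}}
\end{equation}
The function $\Lambda_W$ is finite and nondecreasing. The signals in~\eqref{eq:threshold} need not solve any equation.

All our counterexamples have a scalar input and the form
\begin{equation}\label{eq:gsys}
 \boxed{\dot x(t)=-x(t)+g(x_t)u(t).}
\end{equation}
We call $(g,V)$ a \emph{$W$-pair} if $g:\X\to\R^n$ is Lipschitz on bounded sets, $V$ is an LKF, and
\begin{equation}\label{eq:pair}
 V(\phi)\ge\norm\phi^2,\qquad
 \D V\big(\phi,-\phi(0)+g(\phi)u\big)\le-W(\phi)+u^2
 \qquad(\phi\in\X,\ u\in\R).
\end{equation}
Thus $V$ is coercive and~\eqref{eq:diss} holds with $\gamma(s)=s^2$.

\begin{theorem}[Exact threshold]\label{thm:main}
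Let $W$ be a rate and let $\bar u>0$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Suppose that system~\eqref{eq:sys} admits an LKF satisfying~\eqref{eq:diss}. If $\gamma(\bar u)<\lambda_W$, then an estimate~\eqref{eq:iss} holds for all initial histories and all inputs with $\norm u_\infty\le\bar u$. If $\lambda_W=\infty$, the system is ISS.
\item If $\bar u^2>\lambda_W$, there is a $W$-pair for which~\eqref{eq:gsys}, with the constant input $u\equiv\bar u$, has a solution with $\norm{x_t}\to\infty$.
\end{enumerate}
Consequently, $W$ guarantees ISS if and only if $\lambda_W=\infty$.
\end{theorem}

The second theorem treats quadratic comparison functions, as in~\cite{DP}. Let $N$ be a seminorm on $\X$ such that, for some $L\ge1$,
\begin{equation}\label{eq:N}
 L^{-1}|\phi(0)|\le N(\phi)\le L\norm\phi.
\end{equation}
The relevant condition is the existence of $C>0$ with
\begin{equation}\label{eq:peak}
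 \boxed{\norm x_\infty^2\le C\int_\R N(x_t)^2\dd t
 \quad\text{for every compactly supported signal $x$ on $\R$.}}
\end{equation}

\begin{theorem}[Dichotomy for seminorms]\label{thm:semi}
Let $W=N^2$, with $N$ as in~\eqref{eq:N}.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If~\eqref{eq:peak} holds, then $\lambda_W=\infty$. If, in addition, an LKF satisfies~\eqref{eq:diss} and $a_1|\phi(0)|^2\le V(\phi)\le a_2\norm\phi^2$ with $a_1,a_2>0$, then
\[
 \norm{x_t}^2\le M\big(e^{-t/M}\norm\phi^2+\gamma(\norm{u_{[0,t]}}_\infty)\big),
\]
where $M$ depends only on $a_1,a_2,C,L$.
\item If~\eqref{eq:peak} holds for no $C$, then $\lambda_W=0$. Moreover, let $u_*:\R_{\ge0}\to(0,\infty)$ be any bounded $C^1$ input with $\int_0^\infty u_*^2=\infty$. There are $M>0$, a $W$-pair with $V(\phi)\le M\norm\phi^2$, and a solution of~\eqref{eq:gsys} with input $u_*$ such that
\begin{equation}\label{eq:growth}
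 \frac1M\Big(1+\int_0^tu_*^2\Big)\le\norm{x_t}^2\le M\Big(1+\int_0^tu_*^2\Big),\qquad t\ge0.
\end{equation}
\end{enumerate}
\end{theorem}

Every $W$-pair satisfies $\norm{x_t}^2\le V(\phi)+\int_0^tu^2$. Hence the growth~\eqref{eq:growth} is the fastest possible, and the assumption $\int_0^\infty u_*^2=\infty$ is necessary. Constant inputs of any amplitude give the order $\sqrt t$ of~\cite{DP}. Inputs tending to zero, such as $(1+t)^{-1/2}$, are also covered. The pair depends on the chosen input.

\begin{corollary}[Explicit rates]\label{cor:ex}
Let $W$ be a rate and let $N$ be a seminorm satisfying~\eqref{eq:N}.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $W(\phi^k)\to0$ for every bounded sequence $\phi^k$ that tends to zero pointwise, then $\lambda_W=0$. This covers all rates that are continuous functions of finitely many point values and $L^p$ norms, $p<\infty$.
\item If $W(\phi)=\varsigma(|\phi(0)|,\norm\phi)$ with $\varsigma$ continuous, then
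$\lambda_W=\liminf_{R\to\infty}\min_{0\le r\le R}\varsigma(r,R)$.
\item If $N^2$ is a quadratic form, it does not guarantee ISS.
\item Let $N(\phi)=\max_{\theta\in J}|\phi(\theta)|$, where $J\subset[-1,0]$ is closed and contains $0$. Then $N^2$ guarantees ISS if and only if $J$ has positive Lebesgue measure.
\item Let $0<h\le1$, let $A_j$ be finitely many real matrices of equal size with $n$ columns, let $r_j\in[0,1-h]$, and put
\[
 N(\phi)=|\phi(0)|+\max_{-h\le\theta\le0}\Big|\sum_jA_j\phi(\theta-r_j)\Big|,
 \qquad \widehat A(\omega)=\sum_jA_je^{-i\omega r_j}.
\]
Then $N^2$ guarantees ISS if and only if
$\inf\{|\widehat A(\omega)z|:\omega\in\R,\ z\in\mathbb C^n,\ |z|=1\}>0$.
\end{enumerate}
\end{corollary}

For example, the rate $|\phi(0)|^2+\min\{\norm\phi^2,\lambda\}$ has threshold $\lambda$, so every finite threshold occurs. In~(d), a Cantor set of positive measure suffices. In~(e), the difference $\phi(\theta)-k\phi(\theta-\frac12)$ with $h=\frac12$ suffices exactly when $|k|\ne1$.

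Sections~\ref{sec:iss}--\ref{sec:div} prove Theorem~\ref{thm:main}. Theorem~\ref{thm:semi} is proved in Section~\ref{sec:semi}, and Corollary~\ref{cor:ex} in Section~\ref{sec:ex}.

\section{Global estimates and stability below the threshold}\label{sec:iss}
Throughout this section, $V$ is an LKF satisfying~\eqref{eq:diss}.

\subsection{Energy balance and hitting times}
Solutions satisfy
\begin{equation}\label{eq:energy}
 V(x_t)+\int_0^tW(x_s)\dd s\le V(\phi)+\int_0^t\gamma(|u(s)|)\dd s.
\end{equation}
Indeed, if $\phi$ is Lipschitz, then $t\mapsto V(x_t)$ is locally Lipschitz. Wherever $\dot x(t)$ exists we have $\norm{x_{t+h}-(x_t)_{h,\dot x(t)}}=o(h)$, so~\eqref{eq:diss} bounds the derivative of $V(x_t)$ almost everywhere. Density and continuous dependence extend~\eqref{eq:energy} to all $\phi$. Solutions are therefore global, and
\begin{equation}\label{eq:G}
 \norm{x_t}\le G(\rho,c,T):=\max\big\{\rho,\ \underline\alpha^{-1}\big(\overline\alpha(\rho)+\gamma(c)T\big)\big\}
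\end{equation}
whenever $\norm\phi\le\rho$, $\norm u_\infty\le c$ and $0\le t\le T$.

\begin{lemma}\label{lem:small}
For all $r,\rho>0$ there are $T,c>0$ such that every solution with $\norm\phi\le\rho$ and $\norm u_\infty\le c$ satisfies $\norm{x_t}\le r$ for some $t\in[0,T]$.
\end{lemma}
\begin{proof}
Let $K>0$ bound $|f(\psi,u)|$ for $\norm\psi\le\max\{\rho,\underline\alpha^{-1}(\overline\alpha(\rho)+1)\}$ and $|u|\le1$. Put $\ell=\min\{1/2,r/(2K)\}$. Choose an integer $T$ with $T\ell\alpha(r/2)>\overline\alpha(\rho)+1$, and then $c\in(0,1]$ with $\gamma(c)T\le1$. By~\eqref{eq:G}, $|\dot x|\le K$ almost everywhere on $[0,T]$. If $\norm{x_k}>r$ for $k=1,\dots,T$, each interval $[k-1,k]$ contains a subinterval of length $\ell$ on which $|x|\ge r/2$. Then $\int_0^TW(x_t)\dd t\ge T\ell\alpha(r/2)$, contradicting~\eqref{eq:energy}.
\end{proof}

\begin{lemma}\label{lem:connect}
If $\norm\psi,\norm\phi\in(R,\rho]$, there is a signal $y$ on $[-1,2]$ with $y_0=\psi$, $y_2=\phi$, and $R<\norm{y_t}\le\rho$ for $0\le t\le2$.
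\end{lemma}
\begin{proof}
Take $\delta\in(0,1/2)$ so small that $|\psi|$ exceeds $R$ somewhere in $[\delta-1,0]$ and $|\phi|$ exceeds $R$ somewhere in $[-1,-\delta]$. The signal is prescribed on $[-1,0]$ and $[1,2]$. Let it be a constant of norm $\rho$ on $[\delta,1-\delta]$, and interpolate linearly on the two remaining intervals. For $t\in[\delta,2-\delta]$, the window $[t-1,t]$ meets $[\delta,1-\delta]$. The choice of $\delta$ covers the other values of $t$.
\end{proof}

We call such a signal a \emph{connection}. Let $\overline W(\rho)=\sup_{\norm\psi\le\rho}W(\psi)$.

\begin{lemma}\label{lem:hit}
Let $0<R<\rho$ and $\gamma(c)<\Lambda_W(R)$. Every solution with $\norm\phi\le\rho$ and $\norm u_\infty\le c$ satisfies $\norm{x_t}\le R$ for some
\[
 t\le T(\rho):=1+\frac{\overline\alpha(\rho)+2\overline W(\rho)}{\Lambda_W(R)-\gamma(c)}.
\]
\end{lemma}
\begin{proof}
Suppose $\norm{x_t}>R$ on $[0,T]$, and replace the input by zero after time $T$. By Lemma~\ref{lem:small}, the history later reaches the ball of radius $R$. Just before it first does so, we find $T'\ge T$ with $\norm{x_{T'}}\le\rho$ and $\norm{x_t}>R$ on $[0,T']$. Append a connection from $x_{T'}$ to $\phi$. The first and last histories now agree, so we obtain a $(T'+2)$-periodic signal admissible in~\eqref{eq:threshold}. By~\eqref{eq:energy},
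\[
 T\Lambda_W(R)\le(T'+2)\Lambda_W(R)\le\overline\alpha(\rho)+\gamma(c)T+2\overline W(\rho).
\]
Hence $T<T(\rho)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(i)}
If $\lambda_W=\infty$, take $\bar u=\infty$ in what follows. The letter $c$ denotes a finite number in $(0,\bar u]$. Define
\[
 \Phi(\rho,c,t)=\sup\{\norm{x_s}:s\ge t,\ \norm\phi\le\rho,\ \norm u_\infty\le c\},
 \qquad\mu_0(c)=\sup_{\rho>0}\lim_{t\to\infty}\Phi(\rho,c,t).
\]

\paragraph{Boundedness.}
Given $c$, choose $R>0$ with $\gamma(c)<\Lambda_W(R)$. Suppose that a solution with $\norm u_\infty\le c$ has visited the ball of radius $R$ before time $t$, and that $\norm{x_t}>R+1$. By Lemma~\ref{lem:hit}, the last time $s<t$ with $\norm{x_s}=R+1$ satisfies $t-s\le T(R+1)$. Thus, from the first visit onward,
\[
 \norm{x_t}\le M_c:=G(R+1,c,T(R+1)).
\]
Lemma~\ref{lem:hit} and~\eqref{eq:G} control the time of that visit and the solution before it. So $\Phi$ is finite, $\mu_0(c)\le M_c$, and $\Phi(R,c,0)\le M_c$.

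\paragraph{Small inputs.}
Fix one value $c_*$, with corresponding radius $R_*$, and let $\varepsilon>0$. Choose $r\in(0,R_*]$ with $G(r,0,0)<\varepsilon$. Take $T,c$ from Lemma~\ref{lem:small} for the radii $r$ and $M_{c_*}$. Decrease $c$ until $c\le c_*$ and $G(r,c,T)\le\varepsilon$. For $\norm u_\infty\le c$ and $t\ge T$, the bound $\norm{x_{t-T}}\le M_{c_*}$ then implies $\norm{x_t}\le\varepsilon$. Therefore $\mu_0(c)\le\varepsilon$ and $\Phi(r,c,0)\le\varepsilon$.

\paragraph{The estimate.}
We have shown that the nondecreasing functions $\mu_0$ and $\mu_1(s)=\Phi(s,\min\{s,\bar u\},0)$ are finite and tend to zero at zero. Choose $\mu\in\mathcal N$ with $\mu(s)\ge\mu_1(s)+\mu_0(\min\{2s,\bar u\})$ for $s>0$, and put
\[
 \beta_0(\rho,t)=\sup_c\max\{\Phi(\rho,c,t)-\mu(c),0\}.
\]
Values $c\ge\rho$ contribute nothing, so $\beta_0(\rho,t)\le\mu_1(\rho)$. With $c_k=2^{-k}\min\{\rho,\bar u\}$, monotonicity gives, for every $j\ge1$,
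\[
 \beta_0(\rho,t)\le\max\Big\{\Phi(\rho,c_j,t),\ \max_{0\le k<j}\big[\Phi(\rho,c_k,t)-\mu_0(c_k)\big]\Big\}.
\]
Hence $\limsup_{t\to\infty}\beta_0(\rho,t)\le\mu_0(c_j)$ for every $j$, and the limit is zero. So $\beta_0$ is nondecreasing in $\rho$, nonincreasing in $t$, and tends to zero as $\rho\downarrow0$ or $t\to\infty$. Any such function has a majorant $\beta\in\KL$. This gives $\norm{x_t}\le\beta(\norm\phi,t)+\mu(\norm u_\infty)$, and causality gives~\eqref{eq:iss}.\qed

\section{Construction of the functional and of the input gain}\label{sec:real}
Let $S_t\phi$ be the history at time $t$ of the solution of $\dot x=-x$ with $x_0=\phi$. This linear semigroup is jointly continuous, and
\begin{equation}\label{eq:S}
 \norm{S_t\phi}\le\min\{1,e^{1-t}\}\norm\phi,\qquad
 \norm{S_h\phi-\phi_{h,-\phi(0)}}=O(h^2).
\end{equation}
Given a rate $W$, set
\[
 I_t(\phi)=\int_0^tW(S_r\phi)\dd r\quad(0\le t\le\infty),\qquad
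 V_0(\phi)=\norm\phi^2+I_\infty(\phi).
\]
By~\eqref{eq:S}, the functionals $I_t$ are finite and Lipschitz on bounded sets, uniformly in $t$. If $W\le M\norm\cdot^2$, then $I_\infty\le2M\norm\cdot^2$.

\begin{proposition}[Realization]\label{prop:real}
Let $W$ be a rate. Let $u_*:\R_{\ge0}\to(0,\infty)$ be $C^1$, with $E(t):=\int_0^tu_*^2\to\infty$. Let $y$ be a signal on $[-1,\infty)$ with $\norm{y_t}\ge1$ and $\norm{y_t}\to\infty$. Suppose that, for some $M_0\ge0$ and $q\in(0,1)$,
\begin{equation}\label{eq:budget}
 V_0(y_t)+\int_0^tW(y_s)\dd s\le M_0+qE(t),\qquad t\ge0.
\end{equation}
Then there are a $W$-pair and a solution $\xi$ of~\eqref{eq:gsys} with input $u_*$ such that $|\xi-y|\le1/2$ on $[-1,\infty)$.

If also $W\le M\norm\cdot^2$ and $1+E(t)\le M\norm{y_t}^2$ for some $M$ and all $t\ge0$, then $V$ can be chosen with a quadratic upper bound.
\end{proposition}

We refer to the last assumption as the \emph{quadratic case}. The proof occupies the rest of this section. We first define the functional near one curve of histories, and then extend it to $\X$ without changing it near the curve.

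\subsection{An analytic curve and its phase}
Carleman's theorem~\cite{Carleman} states that a continuous real function on $\R$ can be approximated by a real analytic one within any prescribed positive continuous error function. Extend $y$ to the left by a constant and apply the theorem to each component. Since $W$ and $V_0$ are Lipschitz on bounded sets, a sufficiently small error function gives an analytic $\xi:\R\to\R^n$ with $|\xi-y|\le1/2$ and
\begin{equation}\label{eq:budgetxi}
 V_0(\xi_t)+\int_0^tW(\xi_s)\dd s\le M_0+2+qE(t),\qquad t\ge0.
\end{equation}
Put
\[
 d=\dot\xi+\xi,\qquad\Gamma=\{\xi_s:s\ge0\}.
\]
The signal $\xi$ is unbounded on $\R_{\ge0}$. It is therefore neither periodic nor a solution of $\dot x=0$ or $\dot x=-x$. By analyticity, $s\mapsto\xi_s$ is injective, and the zeros of $\dot\xi$ and of $d$ are isolated. Since $\norm{\xi_s}\to\infty$, the set $\Gamma$ meets each closed ball in a compact set, and $s\mapsto\xi_s$ is a homeomorphism from $\R_{\ge0}$ onto the closed set $\Gamma$. Also $0\notin\Gamma$.

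\begin{lemma}\label{lem:phase}
There are an open set $\Omega\supset\Gamma$, a $C^1$ map $\sigma:\Omega\to\R$, and a continuous map $\nu:\Omega\to\R$ such that $\sigma(\xi_s)=s$ and $\nu(\xi_s)=1$ for $s\ge0$, and
\[
 \lim_{h\downarrow0}\frac{\sigma(\phi_{h,w})-\sigma(\phi)}h=\nu(\phi)
 \qquad\text{for all }\phi\in\Omega,\ w\in\R^n.
\]
\end{lemma}
\begin{proof}
The function
\[
 F(\phi,s)=\int_{-1}^0\ip{\phi(\theta)-\xi(s+\theta)}{\dot\xi(s+\theta)}\dd\theta
\]
is $C^1$ on $\X\times\R$. It satisfies $F(\xi_s,s)=0$ and $(\partial_sF)(\xi_s,s)=-\int_{s-1}^s|\dot\xi|^2<0$. Tietze's theorem gives a continuous $\tau:\X\to\R$ with $\tau(\xi_s)=s$ for $s\ge0$.

Let $\Omega$ consist of those $\phi$ for which $F(\phi,\cdot)$ has a zero $\sigma(\phi)$ such that $\partial_sF(\phi,\cdot)<0$ on the closed interval between $\sigma(\phi)$ and $\tau(\phi)$. This zero is unique, because two such intervals share the point $\tau(\phi)$. Clearly $\Gamma\subset\Omega$ and $\sigma(\xi_s)=s$. By continuity and the implicit function theorem, $\Omega$ is open and $\sigma$ is $C^1$.

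Fix $\phi\in\Omega$ and $w$. Extend $\phi$ to a signal $z$ on $\R$ with $z(t)=\phi(0)+tw$ for $t\ge0$, so that $z_h=\phi_{h,w}$ for $h\ge0$. The part of $F(z_h,s)$ that depends on $h$ is $\int_{h-1}^h\ip{z(t)}{\dot\xi(s+t-h)}\dd t$. It is $C^1$ in $(h,s)$, and its $h$-derivative at $h=0$ is
\[
 H(\phi,s)=\ip{\phi(0)}{\dot\xi(s)}-\ip{\phi(-1)}{\dot\xi(s-1)}
 -\int_{-1}^0\ip{\phi(\theta)}{\ddot\xi(s+\theta)}\dd\theta.
\]
The continuous function $h\mapsto\sigma(z_h)$ solves $F(z_h,\sigma(z_h))=0$. By the implicit function theorem, its derivative at zero is $\nu(\phi)=-H(\phi,\sigma(\phi))/\partial_sF(\phi,\sigma(\phi))$. This is continuous in $\phi$ and independent of $w$. Integration by parts gives $H(\xi_s,s)=\int_{s-1}^s|\dot\xi|^2$, so $\nu=1$ on $\Gamma$.
\end{proof}

\begin{lemma}\label{lem:cut}
Let $O\supset\Gamma$ be open and let $Q:O\to\R^k$ be locally Lipschitz. There is $\chi:\X\to[0,1]$, equal to one on a neighborhood of $\Gamma$ and to zero outside $O$, such that $\chi Q$, extended by zero, is Lipschitz on bounded sets.
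\end{lemma}
\begin{proof}
For $j\ge1$, the set $\Gamma_j=\{\psi\in\Gamma:\norm\psi\le j+1\}$ is compact. Hence, for some $\delta_j\in(0,1/2]$, the map $Q$ is defined, bounded and Lipschitz on the $2\delta_j$-neighborhood of $\Gamma_j$. Take a positive Lipschitz function $\delta$ on $\R_{\ge0}$ with $\delta\le\delta_j$ on $[j-1,j]$, and let
\[
 \chi(\phi)=\min\Big\{1,\max\Big\{0,\ 2-\frac{\dist(\phi,\Gamma)}{\delta(\norm\phi)}\Big\}\Big\}.
\]
This function is Lipschitz on bounded sets. On the shell $j-1\le\norm\phi\le j$, it vanishes outside the $2\delta_j$-neighborhood of $\Gamma_j$. So $\chi Q$ is Lipschitz on each shell. A segment in a ball splits into finitely many subsegments, each contained in one shell, and the claim follows.
\end{proof}

\subsection{The functional near the curve}
Extend $u_*$ to a positive $C^1$ function on $\R$, and let $\eta=(1-q)/2$. Since the zeros of $d$ are isolated, there is $\kappa\in C^1(\R;[0,1])$ that vanishes near each of them and satisfies $\int_0^\infty(1-\kappa)u_*^2\le1$. Define the $C^1$ functions
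\[
 p=2\kappa u_*^2\frac d{|d|^2},\qquad
 v(s)=M_0+4+\int_0^s\big[(\kappa(r)-\eta)u_*(r)^2-W(\xi_r)\big]\dd r,
\]
with $p=0$ at the zeros of $d$. By~\eqref{eq:budgetxi}, for $s\ge0$,
\begin{equation}\label{eq:margin}
 e(s):=v(s)-V_0(\xi_s)\ge1+\eta E(s),\qquad v(s)\le M_0+4+E(s).
\end{equation}
For $\phi\in\Omega$, writing $\sigma=\sigma(\phi)$, set
\begin{equation}\label{eq:B}
 \boxed{B(\phi)=v(\sigma)+\ip{p(\sigma)}{\phi(0)-\xi(\sigma)},\qquad
 g_0(\phi)=\frac{d(\sigma)}{u_*(\sigma)}.}
\end{equation}
Both maps are $C^1$, hence locally Lipschitz. By Lemma~\ref{lem:phase}, Driver's derivative of $B$ is a limit, and equals
\[
 \D B(\phi,w)=\nu(\phi)\big[v'(\sigma)+\ip{p'(\sigma)}{\phi(0)-\xi(\sigma)}-\ip{p(\sigma)}{\dot\xi(\sigma)}\big]+\ip{p(\sigma)}w.
\]
Introduce the continuous functions $A(\phi)=\D B(\phi,-\phi(0))+W(\phi)$ and $b(\phi)=2\kappa(\sigma)u_*(\sigma)$. Then
\begin{equation}\label{eq:DB}
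 \D B\big(\phi,-\phi(0)+g_0(\phi)u\big)=-W(\phi)+A(\phi)+b(\phi)u.
\end{equation}
At $\phi=\xi_s$ we have $A=v'+W-\ip pd=-(\kappa+\eta)u_*^2$, and therefore
\[
 A+b^2/4=(\kappa^2-\kappa-\eta)u_*^2<0.
\]
Also $B(\xi_s)=v(s)>V_0(\xi_s)$. After shrinking the open set $\Omega\supset\Gamma$, we may thus assume that $0\notin\Omega$ and
\begin{equation}\label{eq:strict}
 A+b^2/4<0,\qquad B>V_0\qquad\text{on }\Omega.
\end{equation}
In the quadratic case, \eqref{eq:margin} and $\norm{\xi_s}\ge\norm{y_s}/2$ give $B<M'\norm\cdot^2$ on $\Gamma$ for some $M'\ge1$. We then require this inequality on $\Omega$ too.

\subsection{Extension to all histories}
The extension uses the zero-input flow, so we must control the returns of this flow to $\Omega$. By compactness, there is $\ell:\R_{\ge0}\to(0,1]$, bounded away from zero on bounded intervals, such that $S_t\xi_s\in\Omega$ for $0\le t\le\ell(s)$. Let
\[
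 Z=\big\{S_t\xi_s:\ s\ge0,\ t\ge\ell(s),\ S_t\xi_s\in\Omega,\ B(S_t\xi_s)\ge e(s)/2\big\}.
\]
The closure $\overline Z$ does not meet $\Gamma$. Otherwise, some points $S_{t_k}\xi_{s_k}$ as in this definition converge to a point $\xi_s\in\Gamma$. Their $B$-values are bounded, so $(s_k)$ is bounded by~\eqref{eq:margin}. Hence $t_k\ge\ell_0$ for some $\ell_0\in(0,1]$. Each of these histories satisfies $\psi(\theta)=\exp(-\theta)\psi(0)$ on $[-\ell_0,0]$, and so does their limit. Then $d$ vanishes on an interval, which is impossible.

Apply Lemma~\ref{lem:cut} to $B$ on $\Omega\setminus\overline Z$, and call the cutoff $\chi$. Define
\begin{equation}\label{eq:V}
 \Pi(\phi)=\max\{\norm\phi^2,(\chi B)(\phi)\},\qquad
 \boxed{V(\phi)=\sup_{t\ge0}\big[\Pi(S_t\phi)+I_t(\phi)\big].}
\end{equation}
The branches $\Pi\circ S_t+I_t$ vanish at zero and are Lipschitz on bounded sets, uniformly in $t$. Thus $V$ is finite, vanishes at zero and is Lipschitz on bounded sets, which gives it a $\Kinf$ upper bound. The branch $t=0$ gives $V\ge\norm\cdot^2$. In the quadratic case, $V\le(M'+2M)\norm\cdot^2$.

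The semigroup property gives $V(S_h\phi)+I_h(\phi)\le V(\phi)$. With~\eqref{eq:S}, it follows that
\begin{equation}\label{eq:free}
 \D V(\phi,-\phi(0))\le-W(\phi)\qquad\text{for all }\phi\in\X.
\end{equation}

\begin{lemma}\label{lem:agree}
We have $V=B$ on an open set $\Omega'$ with $\Gamma\subset\Omega'\subset\Omega$.
\end{lemma}
\begin{proof}
Fix $s\ge0$. For $\phi$ near $\xi_s$ we have $\chi(\phi)=1$, so the branch $t=0$ equals $B(\phi)$. We show that no branch is larger.

\emph{Early branches, $t\le\ell(s)$.} The compact arc $\{S_t\xi_s:0\le t\le\ell(s)\}$ lies in $\Omega$, and $S_t$ is nonexpansive. So the corresponding arc from $\phi$ lies in $\Omega$ when $\phi$ is near $\xi_s$. Along it, the continuous function $t\mapsto B(S_t\phi)+I_t(\phi)$ has right derivative $A(S_t\phi)<0$, by~\eqref{eq:S} and~\eqref{eq:strict}. Since $\Pi\le B$ on $\Omega$, these branches are at most $B(\phi)$.

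\emph{Late branches, $t\ge\ell(s)$.} The cutoff vanishes on $Z$ and outside $\Omega$, so $(\chi B)(S_t\xi_s)\le e(s)/2$. Therefore
\[
 \Pi(S_t\xi_s)+I_t(\xi_s)\le e(s)/2+V_0(\xi_s)=B(\xi_s)-e(s)/2.
\]
The branches have a common Lipschitz constant near $\xi_s$, and $B$ is continuous. So all late branches stay below $B(\phi)$ on one neighborhood of $\xi_s$.
\end{proof}

Finally, apply Lemma~\ref{lem:cut} to $g_0$ on $\Omega'$, call the cutoff $\widetilde\chi$, and let $g=\widetilde\chi g_0$. Outside $\Omega'$ we have $g=0$, so~\eqref{eq:free} gives~\eqref{eq:pair}. On the open set $\Omega'$, Lemma~\ref{lem:agree}, \eqref{eq:DB} and~\eqref{eq:strict} give
\[
 \D V\big(\phi,-\phi(0)+g(\phi)u\big)=-W+A+b\widetilde\chi u
 \le-W+A+b^2/4+u^2\le-W+u^2.
\]
Thus $(g,V)$ is a $W$-pair. For $t\ge0$ we have $g(\xi_t)u_*(t)=d(t)=\dot\xi(t)+\xi(t)$, so $\xi$ solves~\eqref{eq:gsys}. This proves Proposition~\ref{prop:real}.\qed

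\section{Divergence under a constant input above the threshold}\label{sec:div}
We now prove Theorem~\ref{thm:main}(ii). Choose $\lambda$ and $q\in(0,1)$ with $\lambda_W<\lambda<q\bar u^2$. For each $j\ge1$ there is a signal $y^j$, of period $P_j$, such that
\[
 \min_t\norm{y^j_t}>j,\qquad\int_0^{P_j}W(y^j_t)\dd t\le\lambda P_j.
\]
By Lemma~\ref{lem:connect}, fix a connection from $y^j_0$ to $y^{j+1}_0$ whose history norm stays above $j$. Consider the two arcs formed by one period of $y^j$ and by this connection. Let $C_j$ be the sum of the integrals of $W$ over both arcs and of the maximum of $V_0$ on them.

Build $y$ in stages, starting at $t_1=0$. Stage $j$ begins at time $t_j$, runs through $k_j\ge1$ periods of $y^j$, and ends with the $j$th connection. Put
\[
 Y(t)=q\bar u^2t-\int_0^tW(y_s)\dd s.
\]
Each full period increases $Y$ by at least $(q\bar u^2-\lambda)P_j>0$. Hence
\[
 Y(t)-V_0(y_t)\ge Y(t_j)-C_j\quad(t_j\le t\le t_{j+1}),\qquad
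 Y(t_{j+1})\ge Y(t_j)+k_j(q\bar u^2-\lambda)P_j-C_j.
\]
The constants $C_j$ do not depend on the numbers of repetitions. We can therefore choose $k_j$ successively so that $Y(t_{j+1})\ge C_{j+1}$. Then $Y(t)-V_0(y_t)\ge-C_1$ for all $t$, which is~\eqref{eq:budget} with $u_*\equiv\bar u$ and $M_0=C_1$.

Each stage lasts at least two time units, and $\norm{y_t}>j$ during stage $j$. Proposition~\ref{prop:real} gives a $W$-pair and a solution with $\norm{\xi_t}\ge\norm{y_t}-1/2\to\infty$. Such a solution is incompatible with~\eqref{eq:iss}, and Theorem~\ref{thm:main} is proved.\qed

\section{Seminorm rates and the fastest divergence}\label{sec:semi}
For a compactly supported signal, write $[x]=(\int_\R N(x_t)^2\dd t)^{1/2}$. This is a translation-invariant seminorm.

\subsection{Proof of Theorem~\ref{thm:semi}(i)}
We first show that~\eqref{eq:peak} implies the apparently stronger inequality
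\begin{equation}\label{eq:improved}
 \int_\R\norm{x_t}^2\dd t\le C_1[x]^2.
\end{equation}
Let $\ell=\max\{2,48CL^2\}$ and, for $a\in\R$, put $x^a(t)=\max\{1-|t-a|/\ell,0\}\,x(t)$. Then $\norm{x_a}\le2\norm{x^a}_\infty$. The cutoff is $1/\ell$-Lipschitz and takes values in $[0,1]$, so
\[
 N(x^a_t)\le N(x_t)+L\norm{x_t}/\ell.
\]
Moreover $x^a_t=0$ unless $t-a\in[-\ell,\ell+1]$, an interval of length at most $3\ell$. Apply~\eqref{eq:peak} to $x^a$ and integrate in $a$:
\[
 \int_\R\norm{x_a}^2\dd a\le4C\int_\R[x^a]^2\dd a
 \le24C\ell\,[x]^2+\frac{24CL^2}\ell\int_\R\norm{x_t}^2\dd t.
\]
Absorbing the last term gives~\eqref{eq:improved} with $C_1=48C\ell$.

Now take any signal on $[-1,T]$. Join it linearly to zero on $[-2,-1]$ and on $[T,T+1]$. Then~\eqref{eq:improved} gives
\begin{equation}\label{eq:finite}
 \int_0^T\norm{x_t}^2\dd t\le C_1\int_0^TN(x_t)^2\dd t+2C_1L^2\big(\norm{x_0}^2+\norm{x_T}^2\big).
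\end{equation}
For periodic signals, division by $T\to\infty$ yields $\Lambda_W(R)\ge R^2/C_1$. Thus $\lambda_W=\infty$.

Assume the quadratic bounds on $V$. By causality we may take $u$ bounded; put $\gamma_0=\gamma(\norm u_\infty)$. Below, $M_1,M_2\ge1$ depend only on $a_1,a_2,C,L$. By~\eqref{eq:energy} and~\eqref{eq:G}, for every $T>0$,
\begin{equation}\label{eq:quad}
 \max_{0\le t\le T}\norm{x_t}^2+\int_0^TN(x_t)^2\dd t\le M_1(\norm\phi^2+T\gamma_0).
\end{equation}
By~\eqref{eq:finite}, some $s\in[0,T]$ satisfies $\norm{x_s}^2\le M_2(\norm\phi^2/T+\gamma_0)$. Take $T=2M_1M_2$ and apply~\eqref{eq:quad} from time $s$. This gives
\[
 \norm{x_T}^2\le\tfrac12\norm\phi^2+M_1(M_2+T)\gamma_0.
\]
Iterating, and using~\eqref{eq:quad} between multiples of $T$, proves the exponential estimate.\qed

\subsection{From one peak to a train of peaks}
When~\eqref{eq:peak} fails, a single peak can be made arbitrarily cheap. We need a long train of cheap peaks of comparable heights. Translates of the given signal may overlap and cancel, so we combine them with Fej\'er weights.

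\begin{lemma}\label{lem:flat}
Suppose that~\eqref{eq:peak} holds for no $C$. There is $K>1$ such that, for every $T>0$, some signal satisfies
\[
 1<\norm{x_t}\le K\quad(0\le t\le T),\qquad\int_0^TN(x_t)^2\dd t\le1.
\]
\end{lemma}
\begin{proof}
For an integer $\ell\ge2$, choose a compactly supported signal $y$ with $\norm y_\infty=1$ and $[y]\le\ell^{-2}$. For each $\ell$th root of unity $\zeta$, define on complex-valued signals the isometry $(U_\zeta z)(t)=\zeta^{-1}z(t+\frac12)$, and put
\[
 z^\zeta=\frac1\ell\sum_{|k|<\ell}\Big(1-\frac{|k|}\ell\Big)U_\zeta^ky.
\]
Since $\sum_\zeta z^\zeta=y$, we can fix $\zeta$ with $\norm{z^\zeta}_\infty\ge1/\ell$. Let $\Delta=U_\zeta-I$ and $\varepsilon=2/\sqrt\ell$. Taking second differences of the weights gives
\[
 \Delta^2z^\zeta=\ell^{-2}\big(U_\zeta^{\ell+1}-2U_\zeta+U_\zeta^{1-\ell}\big)y,
 \qquad\text{so}\qquad
 \norm{\Delta^2z^\zeta}_\infty\le\varepsilon^2\norm{z^\zeta}_\infty.
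\]
If $\norm{\Delta z^\zeta}_\infty\le\varepsilon\norm{z^\zeta}_\infty$, let $z=z^\zeta/\norm{z^\zeta}_\infty$. Otherwise let $z=\Delta z^\zeta/\norm{\Delta z^\zeta}_\infty$. In both cases $\norm z_\infty=1$ and $\norm{\Delta z}_\infty\le\varepsilon$. In both cases, $z$ is also a combination of translates of $y$ whose coefficients have moduli summing to at most $\ell^{3/2}$.

Translate $z$ and multiply it by a complex number of modulus one, so that one component of $z(0)$ is real and at least $n^{-1/2}$. Let $x=\re z$. Since $|z(k/2)-\zeta^kz(0)|\le k\varepsilon$ for integers $k\ge0$,
\begin{equation}\label{eq:train}
 \norm x_\infty\le1,\qquad[x]\le\ell^{-1/2},\qquad
 |x(k/2)|\ge n^{-1/2}|\re\zeta^k|-k\varepsilon.
\end{equation}

Let $\ell\to\infty$ along a subsequence for which $\zeta\to e^{i\vartheta}$. The number
\[
 c=\inf_{k\ge0}\max\{|\cos k\vartheta|,|\cos(k+1)\vartheta|\}
\]
is positive. It equals one if $\sin\vartheta=0$, and the sine subtraction formula gives $c\ge|\sin\vartheta|/2$ otherwise. Put $K=2\sqrt n/c$. Every window $[t-1,t]$ with $t\ge1$ contains two consecutive points $k/2$ and $(k+1)/2$ with $k\ge0$. Given $T$, it follows from~\eqref{eq:train} that, for large $\ell$ in the subsequence, $\norm{x_t}>1/K$ on $[1,T+1]$ and $K[x]\le1$. The signal $Kx(\cdot+1)$ has the required properties.
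\end{proof}

\subsection{Proof of Theorem~\ref{thm:semi}(ii)}
Let $E(t)=\int_0^tu_*^2$. For a constant $D\ge\norm{u_*}_\infty^2$, to be fixed below, define $t_j$ by
\[
 E(t_j)=D(4^j-1),\qquad j\ge0.
\]
Then $t_0=0$ and $t_{j+1}-t_j\ge3$. For $t\in[t_j,t_{j+1}-2]$, let $y_t$ run through the histories of a signal from Lemma~\ref{lem:flat}, multiplied by $2^j$. For $t\in[t_{j+1}-2,t_{j+1}]$, use a connection with $R=2^j$ and $\rho=2^{j+1}K$. On $[t_j,t_{j+1}]$ we obtain
\begin{equation}\label{eq:dyadic}
 2^j<\norm{y_t}\le2^{j+1}K,\qquad4^j\le1+E(t)/D\le4^{j+1}.
\end{equation}
The integral of $W(y_t)$ over this interval is at most $(1+8L^2K^2)4^j$, and $V_0\le(1+2L^2)\norm\cdot^2$. Summing a geometric series gives a constant $M_0$, depending only on $K$ and $L$, such that
\[
 V_0(y_t)+\int_0^tW(y_s)\dd s\le M_04^j\le M_0+\frac{M_0}DE(t)
 \qquad(t_j\le t\le t_{j+1}).
\]
Take $D\ge2M_0$. Then~\eqref{eq:budget} holds with $q=1/2$, and~\eqref{eq:dyadic} places us in the quadratic case of Proposition~\ref{prop:real}. The resulting solution satisfies $\frac12\norm{y_t}\le\norm{\xi_t}\le\frac32\norm{y_t}$, which gives~\eqref{eq:growth}. Finally, this construction applies to every positive constant input, so Theorem~\ref{thm:main}(i) forces $\lambda_W=0$.\qed

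\section{Evaluation of the criterion for explicit rates}\label{sec:ex}
We prove Corollary~\ref{cor:ex}. For $0<\delta<1$, let $\pi_\delta$ be the scalar triangular pulse of height one supported in $[0,\delta]$. Fix a unit vector $\mathbf e\in\R^n$ and put $y=\pi_\delta\mathbf e$. By Theorems~\ref{thm:main} and~\ref{thm:semi}, parts (c)--(e) amount to deciding~\eqref{eq:peak}.

\paragraph{(a) Point values and integrals.}
Repeat $(R+1)y$ with period one. All its histories have norm $R+1$, and each tends to zero pointwise as $\delta\downarrow0$. By dominated convergence, the mean of $W$ tends to zero. Thus $\Lambda_W(R)=0$.

\paragraph{(b) Functions of the two norms.}
Clearly $\Lambda_W(R)\ge\inf_{R'>R}\min_{0\le r\le R'}\varsigma(r,R')$. Conversely, repeat the restriction of $r\mathbf e+(R'-r)y$ to $[0,1]$ with period one. Its histories have norm $R'$, and the mean of $W$ tends to $\varsigma(r,R')$ as $\delta\downarrow0$. So equality holds, and we let $R\to\infty$.

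\paragraph{(c) Quadratic forms.}
For fixed $t$, only finitely many of the histories $y_{t+k\delta}$, $k\in\mathbb Z$, are nonzero, and no two are nonzero at the same point. Every signed sum of them thus has norm at most one. Averaging the quadratic form $N^2$ over all choices of signs gives $\sum_kN(y_{t+k\delta})^2\le L^2$. Integration over $t\in[0,\delta]$ yields $[y]^2\le L^2\delta$, while $\norm y_\infty=1$. Hence~\eqref{eq:peak} fails.

\paragraph{(d) A set of delays.}
Write $|J|$ for Lebesgue measure. If $|x(a)|=\norm x_\infty$, then $N(x_t)=\norm x_\infty$ for $t\in a-J$. So $[x]^2\ge|J|\,\norm x_\infty^2$. On the other hand, $[y]^2$ is at most the measure of $[0,\delta]-J$. This tends to $|J|$ as $\delta\downarrow0$, because $J$ is compact.

\paragraph{(e) Difference operators.}
Put $(\mathcal Ax)(t)=\sum_jA_jx(t-r_j)$, so that $[x]^2\ge h\norm{\mathcal Ax}_\infty^2$.

Suppose first that the infimum is positive. We use Wiener's lemma for almost periodic functions~\cite{Cameron}: if a series $\sum_kc_ke^{-i\omega s_k}$, with $s_k\in\R$ and $\sum_k|c_k|<\infty$, is bounded away from zero on $\R$, then its reciprocal is a series of the same kind. Applied to $\det(\widehat A^*\widehat A)$, it shows that the left inverse $(\widehat A^*\widehat A)^{-1}\widehat A^*$ equals $\sum_kB_ke^{-i\omega s_k}$, with $\sum_k|B_k|<\infty$. Uniqueness of the coefficients of such series gives $x(t)=\sum_kB_k(\mathcal Ax)(t-s_k)$. Hence $\norm x_\infty\le\sum_k|B_k|\,\norm{\mathcal Ax}_\infty$, and~\eqref{eq:peak} holds.

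Suppose now that the infimum is zero. Given $\ell\ge1$, choose $\omega$ and a unit vector $z$ with $|\widehat A(\omega)z|\le1/\ell$. Replacing $z$ by $iz$ if necessary, assume $|\re z|\ge1/2$. On the additive group generated by the $r_j$, define
\[
 |s|_*=\min\Big\{\sum_j|k_j|:s=\sum_jk_jr_j,\ k_j\in\mathbb Z\Big\},\qquad
 c(s)=\max\{1-|s|_*/\ell,0\}\re(e^{i\omega s}z).
\]
The function $c$ has finite support, contained in $[-\ell,\ell]$. A shift by $r_j$ changes $|s|_*$ by at most one, so
\[
 \Big|\sum_jA_jc(s-r_j)\Big|\le\frac a\ell,\qquad a=1+\sum_j|A_j|.
\]
Let $x(t)=\sum_sc(s)\pi_\delta(t-s)$. For small $\delta$, the finitely many distinct pulses occurring in $x$ and $\mathcal Ax$ do not overlap, and
\[
 \norm x_\infty\ge\tfrac12,\qquad\norm{\mathcal Ax}_\infty\le a/\ell,\qquad\int_\R|x|^2\le1/\ell.
\]
Since $x_t=0$ outside an interval of length $2\ell+2$, we get $[x]^2\le2/\ell+2(2\ell+2)a^2/\ell^2$. This tends to zero as $\ell\to\infty$, so~\eqref{eq:peak} fails.\qed

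\section{Conclusions}
The failure of ISS found in~\cite{DP} extends to exactly those rates whose threshold $\lambda_W$ is finite. For each of them it occurs in the given state dimension and with the given delay, under a constant input, with a linear drift and a coercive functional. For squared seminorms and quadratically bounded functionals there are only two outcomes: exponential ISS of every such system, or examples that diverge as fast as the input energy permits.

The borderline case $\gamma(\bar u)=\lambda_W$ is not decided here, although it does not affect which rates guarantee ISS. Unlike the vector field of~\cite{DP}, our gain $g$ is not given in closed form, and we claim no bound on its growth.

\end{document}
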